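\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[Upper tails at non-resonant densities]{Upper tails for random hypergraphs at non-resonant polynomial densities}
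\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_H$ count the copies of a fixed $r$-uniform hypergraph $H$ in the binomial random hypergraph of density $p$. For $r\ge3$, the first order asymptotics of $\log\PP(X_H\ge(1+\delta)\EE X_H)$ in the sparse regime have been computed only for special families of $H$, at densities far above the threshold for the appearance of $H$.

We determine them for every $H$ when $p=n^{-\alpha+o(1)}$ and $\delta=n^{\sigma+o(1)}$, provided that $(\alpha,\sigma)$ is \emph{admissible} and \emph{non-resonant}. For constant $\delta$, admissibility says that $p$ is polynomially small and polynomially above the appearance threshold. Resonance is an explicit linear programming condition. It is confined to finitely many line segments in the $(\alpha,\sigma)$-plane, which for some $H$ include an interval of the axis $\sigma=0$. The rate is an infimum over finite weighted templates. These extend the mixed hubs of Liu and Zhao by sparse families of rooted clusters, which may rest on edges that the random hypergraph already has. At resonant exponents we show, when $p$ and $\delta$ are constant multiples of powers of $n$, that the rate has smaller order than the cost of planting a fixed subhypergraph.
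\end{abstract}

\maketitle

\section{Introduction}

\subsection{Upper tails in random graphs}

Let $X_H$ be the number of copies of a fixed graph $H$, of maximum degree $\Delta$, in $G_{n,p}$. The upper tail problem asks for the asymptotics of the \emph{rate} $-\log\PP(X_H\ge(1+\delta)\EE X_H)$. For constant $\delta$ its natural range extends down to the appearance threshold $n^{-1/m(H)}$, where $m(H)$ is the largest ratio of edges to vertices in a subgraph of $H$. Janson, Oleszkiewicz and Ruci\'nski \cite{JOR} found the rate throughout this range up to a factor of order $\log(1/p)$.

The leading constant was first approached by reduction to a mean-field variational problem \cite{CV,CD}, which was solved for $n^{-1/\Delta}\ll p\ll1$ in \cite{LZ,BGLZ}. Harel, Mousset and Samotij \cite{HMS} and Basak and Basu \cite{BB} then treated connected regular graphs down to polylogarithmic distance from the appearance threshold.

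Irregular graphs are harder. Basak and Karmakar \cite{BK} reached $p\gg n^{-1/\Delta}$, and Akhmejanova and \v{S}ileikis \cite{AS} settled stars. Below $n^{-1/\Delta}$ it is no longer optimal in general to plant a fixed subgraph, because the number of possible locations of the planted edges affects the rate. Cohen Antonir, Harel, Mousset and Samotij \cite{CHMS} accounted for this by an $n$-dependent variational problem with an entropy term for the vertex set. They proved it correct for connected irregular graphs above a density $n^{-1/\Delta-\eps_H+o(1)}$, and nearly down to the appearance threshold for a class of graphs that they call stable.

\subsection{Upper tails in random hypergraphs}

Now let $H$ be an $r$-uniform hypergraph ($r$-graph), and count its copies in $G^{(r)}_{n,p}$. Dudek, Polcyn and Ruci\'nski \cite{DPR} extended the bounds of \cite{JOR} to this setting. Liu and Zhao \cite{LiuZhao} began the study of the leading constant. They found that one has to plant \emph{mixed hubs}, boxes whose sides have different orders of magnitude, prescribed by real labelings of the vertices of $H$. They conjectured a formula for $p\gg n^{-1/\Delta}$, proved it for cliques and for the $3$-graph formed by alternating faces of an octahedron, and raised the problem of treating the whole range of $p$. Cook, Dembo and Pham \cite{CDP} established the mean-field reduction for every $H$ when $p\gg n^{-1/(\Delta+1)}$. Cook and Nguyen \cite{CN} verified the conjectured formula for the Fano plane and for families of complete $r$-partite $r$-graphs and tight cycles.

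Our main theorem applies to every $H$, on both sides of $n^{-1/\Delta}$, and it allows $\delta$ to grow polynomially. Call $(\alpha,\sigma)$ \emph{admissible} if
\[
\alpha>0,\qquad 0\le\sigma<\alpha|E(H)|,\qquad v(F)-\alpha|F|+\sigma>0\quad\text{for all }\emptyset\ne F\subseteq E(H),
\]
where $v(F)$ is the number of vertices covered by $F$. Thus $(\alpha,0)$ is admissible exactly when $0<\alpha<1/m(H)$. In Section~\ref{sec:var} we attach three things to $H$ and an admissible pair: an exponent $\beta\in(0,r)$, given by linear programming; a condition on the same linear programs, called \emph{resonance}; and a function $\rho(a,d)$ of two positive reals, given by an infimum over finite weighted $r$-graphs. None of these involves $n$.

\begin{theorem}\label{thm:main}
Fix $r\ge2$, an $r$-graph $H$ with at least one edge, and an admissible pair $(\alpha,\sigma)$.
\begin{enumerate}
\item[(a)] If $(\alpha,\sigma)$ is not resonant, then $0<\rho<\infty$, and whenever $p=n^{-\alpha+o(1)}$ and $\delta=n^{\sigma+o(1)}$,
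\[
\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)=\exp\Bigl(-(1+o(1))\,\rho(pn^{\alpha},\delta n^{-\sigma})\,n^\beta\log n\Bigr).
\]
\item[(b)] If $(\alpha,\sigma)$ is resonant, then $\rho\equiv0$, and for $p=an^{-\alpha}$ and $\delta=dn^\sigma$ with $a,d>0$ fixed,
\[
\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)=\exp\bigl(-o(n^\beta\log n)\bigr).
\]
\end{enumerate}
For each $H$, the resonant pairs lie on finitely many line segments.
\end{theorem}

For constant multiples of powers of $n$, planting a fixed subhypergraph costs $\Theta(n^\beta\log n)$. The theorem decides exactly when this is the true order of the rate, and gives the constant in all those cases. We do not determine the rate at resonant pairs, and Example~\ref{ex:res} shows that these can fill an interval of $\alpha$ even for constant $\delta$. The infimum defining $\rho$ ranges over hypergraphs of unbounded size, and we make no claim that it reduces to the finite-dimensional problem conjectured in \cite{LiuZhao}. Here are two irregular cases in which we evaluate it.

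\begin{theorem}\label{thm:examples}
Fix $\delta>0$ and let $p=n^{-\alpha+o(1)}$.
\begin{enumerate}
\item[(a)] If $H$ is the $3$-graph with four vertices and three edges, and $1/3<\alpha<4/3$, then
\[
-\log\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)\sim\tfrac12\delta^{2/3}n^{8/3}p^2\log(1/p).
\]
\item[(b)] Let $k\ge48$, and let $H$ have the edges $uu's_i$, $us_it_i$, $u's_it_i$ for $1\le i\le k$. For all $\alpha$ in some open interval with right endpoint $1/m(H)=(2k+2)/(3k)$,
\[
-\log\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)\sim\tfrac2k(\delta/2)^{1/k}n^{2+2/k}p^3\log n .
\]
\end{enumerate}
\end{theorem}

The optimal construction in (b) fixes $u,u'$, takes the edges $uu's$ that are present anyway, and adds pairs of edges $ust,u'st$ on top of them. Every union of mixed hubs costs more by a factor $\Omega(k)$. Theorem~\ref{thm:main} says that mixed hubs and clusters of this general kind are the only mechanisms needed away from resonance.

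At the end of their paper, Liu and Zhao suggest that a general argument may need thresholds on the degrees of sets of vertices, and they warn that the resulting cases would be hard to track. We follow their suggestion with a different statistic: the negative logarithm of the probability that a set lies in a random surplus copy of $H$. On a typical copy this function is submodular up to a bounded error, so it splits the copy canonically into blocks, which replaces the case analysis. Each block has a price given by linear programming, and a bounded random sample of blocks yields a nearly optimal template.

Several ingredients are borrowed. The moment argument is from \cite{JOR,HMS}, the entropy bound from Friedgut and Kahn \cite{FK}, and the adaptive choice of thresholds from \cite{BGLZ,LiuZhao}. Templates with exponents and weights, but without clusters, were used by Kuang, Sun, Wang and Zeng \cite{KSWZ} to maximize the number of copies of $H$ for a given number of edges. We pass from bounded blow-ups to limiting exponents as they do.

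\subsection{Paper organization}
Section~\ref{sec:var} defines the variational problem, analyzes resonance, and works out examples. Section~\ref{sec:plant} shows how to plant a template. Section~\ref{sec:price} contains the probabilistic upper bounds. Section~\ref{sec:order} determines the order of the rate away from resonance, and Section~\ref{sec:solution} proves Theorem~\ref{thm:main}.

\section{The variational problem}\label{sec:var}

\subsection{Notation}
Fix $H=(V,E)$, which we may assume has no isolated vertices, and an admissible pair $(\alpha,\sigma)$. Put $v=|V|$. For a set $F$ of edges, $V(F)$ is their union. For a vector $x$ we write $x(A)=\sum_{u\in A}x_u$, and $t_+=\max\{t,0\}$. An \emph{embedding} is an injection sending edges to edges.

Let $X$ be the number of embeddings of $H$ into $G=G^{(r)}_{n,p}$. This is a constant multiple of $X_H$, and $\mu=\EE X\sim n^vp^{|E|}$. Throughout,
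\[
a=pn^\alpha=n^{o(1)},\qquad d=\delta n^{-\sigma}=n^{o(1)},\qquad
\Lambda=\Lambda(n,p,\delta)=\frac{-\log\PP(X\ge(1+\delta)\mu)}{\log n}.
\]
In all asymptotic statements, $n$ may run through any infinite set of positive integers.

\subsection{Labelings}
A \emph{labeling} is a pair $(F,x)$ with $F\subseteq E$ and $x\in[0,1]^V$. Its \emph{gain} is
\[
\gain(F,x)=x(V)-v+\alpha|F|.
\]
If each vertex $u$ is given $n^{x_u}$ possible images and all the corresponding images of the edges of $F$ are planted, then we expect $n^{\gain(F,x)+o(1)}\mu$ embeddings of this form. Define
\[
\beta=\beta(\alpha,\sigma)=\min\Bigl\{\max_{e\in F}x(e): F\ne\emptyset,\ \gain(F,x)\ge\sigma\Bigr\}.
\]
For fixed $F\neq\emptyset$, the maximum of $x(V(F))$ subject to $x(e)\le b$ for all $e\in F$ is a concave piecewise linear function of $b$. It increases strictly from $0$ to $v(F)$ on $[0,r]$. Inverting these functions shows that $0<\beta<r$, and that $\beta$ is continuous and piecewise linear on a neighborhood in $\RR^2$ of each admissible pair.

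Call $(F,x)$ \emph{feasible} if $x(e)\le\beta$ for all $e\in F$; here $F$ may be empty. Then
\begin{equation}\label{eq:LP}
\gain(F,x)\le\sigma\qquad\text{for every feasible labeling.}
\end{equation}
This is clear for $F=\emptyset$, and otherwise a violation would let us scale $x$ down and decrease $\beta$. A feasible labeling with gain $\sigma$ is \emph{optimal}.

\begin{definition}[Resonance]\label{def:res}
The pair $(\alpha,\sigma)$ is \emph{resonant} if there are an optimal labeling $(F,x)$ and an edge $e\in E\setminus F$ such that
\[
x(e)-\alpha|J|\le\beta,\qquad\text{where } J=\{f\in E\setminus F: x(f\setminus e)=0\}.
\]
\end{definition}

Informally, an optimal construction then relies on a cluster $J$ of unplanted edges that typically has only about $n^\beta$ copies. Doubling their number costs only $O(n^\beta)$.

We also use the exact scale $M=n^{\beta(\log_n(1/p),\,\log_n\delta)}$. By piecewise linearity,
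\begin{equation}\label{eq:M}
\log(M/n^\beta)=O(|\log a|+|\log d|)=o(\log n).
\end{equation}
The analogue of \eqref{eq:LP} for $M$ is as follows. Let $F\ne\emptyset$, $K\ge0$ and $z\in\RR_{\ge0}^V$. If $z_u\le\log n+K$ for all $u$ and $z(e)\le\log M+K$ for all $e\in F$, then
\begin{equation}\label{eq:LPn}
z(V)\le\log(\delta n^vp^{|F|})+vK .
\end{equation}
To see this, apply the same scaling argument to the vector with coordinates $(z_u-K)_+/\log n$.

\subsection{Templates}

\begin{definition}[Template]\label{def:template}
A \emph{template} is a finite $r$-graph $T$ with a label $x_i\in[0,1]$ and a weight $c_i>0$ on each vertex, together with a family of disjoint vertex sets $B$, called \emph{cells}, with weights $m_B>0$. A vertex in no cell is \emph{solid}, and a solid vertex with label $0$ and weight $1$ is a \emph{root}. We require the following.
\begin{enumerate}
\item[(T1)] Vertices of label $0$ have integer weights, vertices in cells have weight $1$ and label less than $1$, and $c_*:=1-\sum_{i:x_i=1}c_i>0$.
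\item[(T2)] Each edge $e$ with $x(e)>\beta$ consists of vertices of a single cell $B$ and possibly roots. We call it an \emph{inner edge} of $B$. Let $E_B$ be the set of inner edges of $B$, and $E_B^-$ the set of those that do not contain $B$. Then $E_B^-\ne E_B$ for every cell.
\item[(T3)] Every cell satisfies $x(B)-\alpha|E_B^-|>\beta$, and $x(V(J))>\alpha|J|$ for all nonempty $J\subseteq E_B^-$.
\end{enumerate}
\end{definition}

Vertex $i$ stands for a class of about $c_in^{x_i}$ vertices. An edge with $x(e)\le\beta$ stands for a fully planted box, that is, a mixed hub. A cell $B$ stands for $m_Bn^\beta$ tuples from the product of its classes, in unspecified positions, each carrying all the inner edges of $B$. Condition (T3) ensures that the edges of $E_B^-$ need not be planted. Define
\[
\kappa_B=\bigl(\beta-x(B)+\alpha|E_B|\bigr)_+,\qquad
\cost(T)=\alpha\sum_{e\in E(T):\,x(e)=\beta}\ \prod_{i\in e}c_i+\sum_B\kappa_Bm_B .
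\]
If $A\subseteq V(T)$ is a union of cells and solid vertices, put
\[
\dim A=\sum_{i\in A\text{ solid}}x_i+\beta\cdot\#\{\text{cells in }A\},\qquad
\wt A=\prod_{i\in A\text{ solid}}c_i\prod_{B\subseteq A}m_B .
\]
For $\emptyset\neq F\subseteq E$, an embedding $\psi$ of $(V(F),F)$ into $T$ is \emph{leading} if its image is such a union and has dimension $v(F)-\alpha|F|+\sigma$. Set
\[
P(T,a)=\sum_{F\neq\emptyset}\ \sum_{\psi\text{ leading}}a^{-|F|}\wt\psi(V(F)).
\]
The \emph{variational problem} is
\begin{equation}\label{eq:rho}
\rho(a,d)=\inf\{\cost(T): T\text{ a template with }P(T,a)\ge d\}.
\end{equation}

\subsection{Resonant exponents}

\begin{prop}\label{prop:res}
\leavevmode
\begin{enumerate}
\item[(a)] At a resonant pair, $\rho\equiv0$.
\item[(b)] The resonant pairs lie on finitely many line segments.
\item[(c)] If only one nonempty $F$ occurs in optimal labelings, and $|F|\ge2$, then the pair is not resonant.
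\item[(d)] Let $\Delta\ge2$. There is $\eps_H>0$ such that an admissible pair $(\alpha,0)$ is not resonant if $\alpha\le1/\Delta+\eps_H$ or if $H$ is regular.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(F,x)$ be optimal. By \eqref{eq:LP}, we have $x_u=1$ for $u\notin V(F)$, and $x(f)>\beta$ for $f\in E\setminus F$. Given a nonempty $J'\subseteq E\setminus F$, multiply $x$ by $\beta/r$ on $V(J')$ and add $J'$ to $F$. The result is feasible, so
\begin{equation}\label{eq:abundant}
x(V(J'))>\alpha|J'|.
\end{equation}
Now let $e,J$ witness resonance. Put $Z=\{u:x_u=0\}$ and $B=e\setminus Z$, so that all edges of $J$ lie in $B\cup Z$. Scaling $x$ down on $B$ to total $\beta$ and adding $J$ to $F$ gives a feasible labeling. Hence $x(B)-\alpha|J|\ge\beta$. By resonance equality holds, and the new labeling is optimal.

(a) Let $T$ have edge set $F\cup J$, vertex set $V(F\cup J)$, and the single cell $B$. Use the labels $(1-\theta)x$ on $B$ and $x$ elsewhere. Make the vertices of label $0$ roots, and give the other solid vertices a weight $t<1/v$. For small $\theta>0$ this is a template with $E_B=J$, by \eqref{eq:abundant} and $x(B)-\alpha|J|=\beta$. The identity embedding of $F\cup J$ is leading, and $\cost(T)\le\alpha|E|t+\theta rm_B$. Choose $t$ small, then $m_B$ so large that $P(T,a)\ge d$, and then $\theta$ small.

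(b) Consider the vectors $x'$ that maximize $x'(V)$ subject to $(F,x')$ being feasible and $x'(Z)=0$. Let $g(\beta)$ be the maximum, and let $l(\beta)$ be the least value of $x'(B)$ among the maximizers. For given $F,Z,B$, these are piecewise linear functions of $\beta$ alone, with finitely many pieces. The vector $x$ is a maximizer, so every maximizer is optimal and satisfies $x'(B)-\alpha|J|\ge\beta$ as above. Therefore
\[
\alpha=(l(\beta)-\beta)/|J|,\qquad\sigma=g(\beta)-v+\alpha|F|.
\]
There are finitely many choices of $F,Z,B,J$.

(c) Resonance makes both $F$ and $F\cup J$ occur in optimal labelings. If $F=\emptyset$, then $x\equiv1$ and $|J|=1$.

(d) Let $\sigma=0$. A labeling with nonnegative gain satisfies
\[
\sum_{f\in F}(r-x(f))=\sum_u\deg_F(u)(1-x_u)\le\Delta\alpha|F|,
\]
so $\beta\ge r-\Delta\alpha$. If $\alpha\le1/\Delta$, equality is attained by the edges at a vertex of degree $\Delta$, with label $1-\Delta\alpha$ on that vertex and $1$ elsewhere. If $H$ is regular, it is attained by $F=E$ and $x\equiv1-\Delta\alpha/r$. In both cases the displayed inequality is an equality for each optimal labeling, so every vertex with $x_u<1$ has $\deg_F(u)=\Delta$. All labels on edges outside $F$ are then $1$, and resonance would require $r-\alpha\le r-\Delta\alpha$, which is false. Finally, the resonant pairs form a closed subset of the admissible pairs, by compactness and the continuity of $\beta$. This gives $\eps_H$.
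\end{proof}

\subsection{Examples}
In this subsection $\sigma=0$. Given a leading embedding, we may lower the labels in each cell of its image in any way that brings their sum to $\beta$, pull the labels back to $V(F)$, and put label $1$ on the other vertices of $H$. Every labeling obtained by this \emph{lowering} is optimal. The first two examples, together with Theorem~\ref{thm:main}, prove Theorem~\ref{thm:examples}.

\begin{example}
Let $H$ and $\alpha$ be as in Theorem~\ref{thm:examples}(a), and let $u$ be the vertex of degree $3$. Nonnegative gain requires $\max_{e\in F}x(e)\ge3-\alpha$ if $|F|=1$, and $\max_{e\in F}x(e)\ge3-2\alpha$ if $|F|=2$. For $F=E$ we have $\sum_ex(e)=2x(V)+x_u$. It follows that $\beta=8/3-2\alpha$. The only optimal labeling with $F\ne\emptyset$ has $F=E$, $x_u=0$, and all other labels $\beta/2$. In particular there is no resonance.

A cell in the image of a leading embedding could either be lowered in more than one way or would produce a label $\beta$. So leading embeddings use only solid vertices. For a solid vertex $i$ of label $0$, let $\ell_i$ be the sum of $c_jc_{j'}$ over the edges $ijj'$ in which $j,j'$ are solid and have label $\beta/2$. By Cauchy--Schwarz, the ordered triangles in this weighted link have total weight at most $(2\ell_i)^{3/2}$. Since $c_i\ge1$,
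\[
a^3P(T,a)\le\sum_ic_i(2\ell_i)^{3/2}\le\Bigl(2\sum_ic_i\ell_i\Bigr)^{3/2}\le\bigl(2\cost(T)/\alpha\bigr)^{3/2}.
\]
One root whose link is a large complete graph with equal weights approaches equality. Thus $\rho(a,d)=\frac12\alpha a^2d^{2/3}$.
\end{example}

\begin{example}
Let $H$ be as in Theorem~\ref{thm:examples}(b), and call the pairs $\{s_i,t_i\}$ \emph{petals}. Put $\alpha^*=(2k+2)/(3k)$. A petal contributes $-2/k$ to $v(F)-\alpha^*|F|$ if its three edges lie in $F$, and a nonnegative amount otherwise. So this quantity is positive for nonempty $F\ne E$ and zero for $F=E$. Take $\alpha\in(2/3,\alpha^*)$ close to $\alpha^*$. Then $\beta$ is small, $E$ is the only nonempty edge set of an optimal labeling, and there is no resonance. We have $\beta=2+2/k-3\alpha$, and $(E,x)$ is optimal exactly when $x_u=x_{u'}=0$ and each petal has label sum $\beta$.

Take two roots and many cells, each a copy of a petal with its three edges and with labels close to $1$. Divide a total weight $m$ equally among the cells. In the limit, the cost is $2m/k$ and $P=2a^{-3k}m^k$. Hence $\rho(a,d)\le\frac2k(d/2)^{1/k}a^3$.

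For the converse, we may assume that every vertex of label $0$ in $T$ is a root. Indeed, removing such vertices from cells and splitting them into vertices of weight $1$ preserves the cost and does not decrease $P$. By lowering, a leading embedding sends $(u,u')$ to an ordered pair $o$ of roots. Moreover, the non-root part $U$ of the image of each petal is either a cell or a solid set with $x(U)=\beta$. For each such $U$, let $q_o(U)$ count the ways to embed one petal over $o$ with non-root part $U$. By Minkowski's inequality,
\[
a^{3k}P(T,a)\le\sum_o\Bigl(\sum_Uq_o(U)\wt U\Bigr)^k\le\Bigl(\sum_U\|q(U)\|_k\wt U\Bigr)^k.
\]
Let $j\ge2$ be the number of edges with non-root part $U$. If $|U|=2$, then $q(U)$ has at most $j^2$ nonzero entries, each at most $2$. If $|U|=1$, then $q_o(U)$ is at most twice the codegree of $o$ in the link of $U$, and so at most twice the geometric mean of the two degrees. In both cases $\|q(U)\|_k\le4j$.

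Put $\kappa_U=\alpha j$ for solid $U$, so that $\cost(T)\ge\sum_U\kappa_U\wt U$. A cell with $x(U)\le1+\beta$ has $\kappa_U\ge\alpha j-1\ge j/6$. A cell with $|E_U|\ge4$ has $\kappa_U\ge\alpha|E_U|-2\ge j/6$. So in all these cases $\kappa_U\ge\|q(U)\|_k/24$. Any other $U$ is a two-vertex cell with both labels above $\beta$, whose inner edges are just those of one petal. It has $\kappa_U\ge2/k$ and $\|q(U)\|_k=2^{1/k}$. For $k\ge48$ we conclude that $\rho(a,d)=\frac2k(d/2)^{1/k}a^3$, whereas templates without cells cost at least $d^{1/k}a^3/24$.
\end{example}

\begin{example}\label{ex:res}
Let $F_0$ consist of four alternating faces of an octahedron, let $u$ be one of its vertices, and form $H$ by adding the edges $ust$ and $stt'$ with new vertices $s,t,t'$. For nonempty $F$ we have $v(F)\ge\frac32|F|$, with equality only for $F_0$ and $E$. So only these two sets determine $\beta$ when $\alpha$ is slightly less than $3/2$. If their edges have label sums at most $b$, then their vertices have total label at most $2b$ and $3b$ respectively. Hence $\beta\ge3-2\alpha$.

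Put label $3-2\alpha$ on two opposite vertices of the octahedron other than $u$, label $0$ on its other four vertices, and label $1$ on $s,t,t'$. With $F=F_0$ this has gain $0$, so $\beta=3-2\alpha$ and the labeling is optimal. The edge $e=stt'$ has $x(e)-\alpha|J|=3-2\alpha$. Thus a whole interval of $\alpha$ is resonant.
\end{example}

\section{Planting a template}\label{sec:plant}

A sequence of templates $T=T_n$ is \emph{tame} if the $r$-graph, labels, cells and roots do not depend on $n$, and all of $c_i$, $m_B$, $c_*$ are $n^{o(1)}$. The results of this section do not require non-resonance.

\begin{prop}\label{prop:plant}
If $T$ is tame and $P(T,a)\ge(1+\eps)d$ for a fixed $\eps>0$, then
\[
\Lambda\le(1+o(1))\,n^\beta\cost(T)+o\Bigl(n^\beta\sum_Bm_B\Bigr)+n^{\beta-\Omega(1)}.
\]
\end{prop}

\begin{proof}
By (T1) and tameness there are disjoint sets $V_i\subseteq[n]$ with $|V_i|\sim c_in^{x_i}$, and $|V_i|=c_i$ when $x_i=0$. The \emph{box} of an edge $e$ of $T$ consists of the $r$-sets with one vertex in each $V_i$, $i\in e$. Different edges have disjoint boxes. For a cell $B$, a tuple in $\prod_{i\in B}V_i$ determines one $r$-set in the box of each inner edge of $B$. Call the tuple \emph{complete} if all these $r$-sets are in $G$, and a \emph{candidate} if those coming from $E_B^-$ are.

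Let $\mathcal E$ be the event that $G$ contains the box of every edge with $x(e)\le\beta$, and that each cell $B$ has at least $m=\lceil m_Bn^\beta\rceil$ complete tuples. These requirements are independent of each other. The number $N$ of candidates for $B$ has mean $n^{x(B)-\alpha|E_B^-|+o(1)}$. Its variance divided by the square of its mean is at most
\[
\sum_{\emptyset\ne J\subseteq E_B^-}n^{-x(V(J))+\alpha|J|+o(1)}=o(1).
\]
So with probability $1-o(1)$ it is at least half its mean, which exceeds $m$ by (T3). Given the candidates, the number of complete tuples is binomial with parameters $N$ and $q=p^{|E_B\setminus E_B^-|}$. It is at least $m$ with probability at least $1/2$ if $Nq\ge m$, and at least $\binom Nmq^m(1-q)^N\ge(Nq/m)^me^{-2m}$ otherwise. Thus the requirement at $B$ has probability at least $n^{-(\kappa_B+o(1))m}$. It follows that $-\log_n\PP(\mathcal E)$ obeys the bound claimed for $\Lambda$.

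Condition on an outcome in $\mathcal E$ of all the boxes. Let $Q$ consist of the boxes of the edges with $x(e)\le\beta$ and the $r$-sets determined by complete tuples. Call an injection $\phi\colon V\to[n]$ \emph{clean} if every $\phi(e)$, $e\in E$, that lies in a box lies in $Q$. A clean map is an embedding with conditional probability
\[
\prod_{e\in E}\bigl(p+(1-p)1_{\phi(e)\in Q}\bigr)=\sum_{F:\,\phi(F)\subseteq Q}(1-p)^{|F|}p^{|E|-|F|}.
\]
All maps avoiding the classes of cell vertices are clean, so the terms with $F=\emptyset$ sum to at least $(1-n^{-\Omega(1)})\mu$.

For a leading embedding $\psi$ of $F$, send each $u\in V(F)$ into $V_{\psi(u)}$, using a complete tuple for each cell in the image of $\psi$. Send the other vertices of $H$ outside the classes of cell vertices. These maps are clean and satisfy $\phi(F)\subseteq Q$, and different $\psi$ for the same $F$ give different maps. Their $F$-terms sum to at least $(1-o(1))\mu n^\sigma a^{-|F|}\wt\psi(V(F))$.

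Since $\delta\ge n^{-o(1)}$, the conditional mean of $X$ is at least $(1+\delta+\eps\delta/2)\mu$. As $X\le n^v$, the upper tail event has conditional probability at least $\eps\delta\mu/(2n^v)=n^{-O(1)}$.
\end{proof}

The next lemma lets us recover small losses in $P$.

\begin{lemma}\label{lem:boost}
\leavevmode
\begin{enumerate}
\item[(a)] For templates $T,T'$ there is a template $T\oplus T'$ whose cells are those of $T$ and $T'$, whose cost is $\cost(T)+\cost(T')$, and which has $P(T\oplus T',a)\ge P(T,a)+P(T',a)$. This operation preserves tameness.
\item[(b)] For every $\eps>0$ there are a subsequence, a constant $\eps'>0$, and a tame $T'$ without cells such that $n^\beta\cost(T')\le\eps M$ and $P(T',a)\ge\eps'd$.
\end{enumerate}
Consequently $\rho<\infty$ and $\Lambda=O(M)$.
\end{lemma}

\begin{proof}
(a) Let $I,I'$ be the sets of vertices of label $1$. Take the disjoint union of all other vertices. Add a vertex $(i,j)$ of label $1$ and weight $c_ic'_j$ for each $(i,j)\in(I\cup\{*\})\times(I'\cup\{*\})$ other than $(*,*)$. Lift each edge of $T$ in all possible ways, replacing every $i\in I$ by some $(i,j)$, and do the same for $T'$. Every edge has a vertex of label less than $1$, so lifts from $T$ and from $T'$ are distinct. Inner edges are unchanged. The lifts of an edge or of a leading embedding have the same total weight as the original.

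(b) The definition of $M$ provides $F\ne\emptyset$ and $s_u\in[1,n]$ with $\prod_{u\in V(F)}s_u\ge\delta n^{v(F)}p^{|F|}$ and $\prod_{u\in e}s_u\le M$ for $e\in F$. Pass to a subsequence on which $F$ is constant, each $\log_ns_u$ has a limit $x_u$, and each $s_u$ is bounded or tends to infinity. Replace the bounded $s_u$ by $1$ and the others by $\lfloor ts_u\rfloor$, for a small constant $t$. Let $T'=(V(F),F)$, with labels $x_u$ and weights $s_un^{-x_u}$. Then $n^\beta\cost(T')\le\alpha|E|tM$. The identity embedding is leading by \eqref{eq:LP}, and it contributes $\Omega(t^vd)$ to $P$.

For the last assertion, add $\lceil2/\eps'\rceil$ copies of $T'$ and apply Proposition~\ref{prop:plant}. This can be done within any subsequence.
\end{proof}

\section{The price of a cluster}\label{sec:price}

\subsection{Preliminaries}
Write $\EE_Q$ for expectation conditioned on $Q\subseteq G$. The following is the moment argument of \cite{JOR,HMS}.

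\begin{lemma}\label{lem:moment}
Let $Y$ be a polynomial of degree at most $k$ in the edge indicators of $G$, with nonnegative coefficients. Let $\ell$ be a positive integer and $y,t>0$. Let $\mathcal A$ be the event that $\EE_QY\le y$ for all $Q\subseteq G$ with $|Q|\le k\ell$. Then $\PP(\mathcal A\cap\{Y\ge t\})\le(y/t)^\ell$.
\end{lemma}

\begin{proof}
Expand $Y^\ell$ over sequences of $\ell$ monomials. On $\mathcal A$, a sequence contributes only if the set $Q$ of edges in each initial segment has $\EE_QY\le y$. Sum the expectations of the sequences with this property, over the last monomial first. Each of the $\ell$ summations gives a factor of at most $y$, so $\EE[Y^\ell1_{\mathcal A}]\le y^\ell$.
\end{proof}

Put $\ell=\lceil(1+1/\delta)M\log^3n\rceil=n^{\beta+o(1)}$. A \emph{seed} is an $r$-graph $Q$ on $[n]$ with $|Q|\le|E|\ell$ and $\EE_QX\ge\mu+(1-1/\log n)\delta\mu$. By Lemma~\ref{lem:moment},
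\begin{equation}\label{eq:seed}
\PP\bigl(X\ge(1+\delta)\mu\text{ and $G$ contains no seed}\bigr)\le\exp(-M\log^2n).
\end{equation}

Next is the entropy bound of \cite{FK}, in a form convenient here.

\begin{lemma}\label{lem:entropy}
Let $\Phi$ be a nonempty family of maps $B\to[n]$, and $\Phi_A$ the set of their restrictions to $A$. There is $y\in[0,\log n]^B$ with $y(B)=\log|\Phi|$ and $y(A)\le\log|\Phi_A|$ for all $A\subseteq B$.
\end{lemma}

\begin{proof}
Order $B$, take $\phi\in\Phi$ uniformly, and let $y_u$ be the entropy of $\phi(u)$ given the earlier values. Apply the chain rule, and use that conditioning does not increase entropy.
\end{proof}

\begin{lemma}\label{lem:overroots}
Fix $0<\eta<\min\{\alpha/(2r),\beta\}$ and $w>0$, and put $C=3(r+2)/\alpha$. For large $n$, the following holds with probability at least $1-n^{-wM}$. For every $R\subseteq[n]$ with $|R|\le2^vn^\eta$ and every family $\cF$ of at most $wM$ sets of size at most $r$, at most $CwM$ edges $e$ of $G$ have $e\setminus R$ contained in a member of $\cF$.
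\end{lemma}

\begin{proof}
There are at most $n^{(r+1)wM}$ choices of $(R,\cF)$. Each allows at most $wMn^{\alpha/2}$ sets $e$. More than $CwM$ of these are present with probability at most $(3n^{\alpha/2}p/C)^{CwM}\le n^{-\alpha CwM/3}$.
\end{proof}

\subsection{The pricing lemma}
A \emph{type} $\tau$ consists of:
\begin{itemize}
\item disjoint finite sets $B\ne\emptyset$ and $Z$;
\item an $r$-graph on $B\cup Z$ whose edges all meet $B$, with $b\ge1$ \emph{top} edges that contain $B$ and any number of \emph{lower} edges that do not;
\item a family $\Gamma$ of nonempty proper subsets of $B$, with a number $\gamma_A\ge0$ for each $A\in\Gamma$.
\end{itemize}
Define
\begin{equation}\label{eq:lambda}
\lambda(\tau)=\max\bigl\{y(B)-\alpha\cdot\#\{f\text{ lower}:y(f\cap B)>\beta\}\ :\ y\in[0,1]^B,\ y(A)\le\gamma_A\text{ for }A\in\Gamma\bigr\}.
\end{equation}
The maximum exists by upper semicontinuity. The \emph{price} of $\tau$ is $\kappa(\tau)=\beta-\lambda(\tau)+\alpha b$. For $\eta>0$ put $\kappa_\eta(\tau)=\kappa(\tau)-(|B|+|Z|+1)\eta$.

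An \emph{$(\eta,\xi)$-skeleton} consists of a set $R\subseteq[n]$, a family $\cS$ of subsets of $[n]$ of size at most $r$, and integers $\hat g(A)\in[0,r\log n]$ for $A\in\cS$, such that
\[
|R|\le2^vn^\eta,\qquad|R|+|\cS|\le\xi M,\qquad\sum_{A\in\cS}e^{-\hat g(A)}\le2^{v+2}.
\]
Given a skeleton, a \emph{candidate} for $\tau$ is an injection $\phi\colon B\cup Z\to[n]$ such that $\phi(Z)\subseteq R$, $\phi(B)\cap R=\emptyset$, all lower edges are sent into $G$, and
\[
\phi(A)\in\cS\quad\text{and}\quad\hat g(\phi(A))\le(\gamma_A+\eta)\log n\qquad\text{for all }A\in\Gamma.
\]
If the top edges are also sent into $G$, we say that the set $\phi(B)$ \emph{matches} $\tau$. For a list $\cT$ of types, let $\pr(S)$ be the largest of $0$ and the numbers $\kappa_\eta(\tau)$ over the types $\tau\in\cT$ that $S$ matches.

\begin{lemma}[Pricing]\label{lem:price}
Fix $\eta,\xi,w>0$ and a finite list $\cT$ of types. The probability that some $(\eta,\xi)$-skeleton has $\sum_S\pr(S)\ge wM$ is at most $n^{-(w-(r+2)\xi-o(1))M}$.
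\end{lemma}

\begin{proof}
There are at most $n^{(r+2)\xi M}$ skeletons, so it suffices to prove the bound $n^{-(w-o(1))M}$ uniformly for a fixed one.

We first bound the number $Y_\tau$ of candidates. Let $\tau$ have $s$ lower edges, and let $Q$ be an $r$-graph with at most $n^{\beta+o(1)}$ edges. Fix $\phi|_Z$ and a set $J$ of lower edges, and consider the maps $\phi|_B$ that satisfy the skeleton conditions and $\phi(J)\subseteq Q$. They have $O(n^{\gamma_A+\eta})$ restrictions to each $A\in\Gamma$, and at most $r!|Q|$ restrictions to $f\cap B$ for each $f\in J$. If there are any such maps, take the vector from Lemma~\ref{lem:entropy}, divide it by $\log n$, subtract $\eta+o(1)$ from each coordinate, and truncate at zero. The result $y$ is allowed in \eqref{eq:lambda} and has $y(f\cap B)\le\beta$ for $f\in J$. So there are at most $n^{\lambda(\tau)+\alpha(s-|J|)+|B|\eta+o(1)}$ such maps. Multiplying by $p^{s-|J|}$ and summing over $J$ and $\phi|_Z$ gives
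\[
\EE_QY_\tau\le n^{\lambda(\tau)+(|B|+|Z|)\eta+o(1)}.
\]
By Lemma~\ref{lem:moment} with $\ell=\lceil M\log^2n\rceil$, except with probability $\exp(-M\log^2n)$ we have
\begin{equation}\label{eq:cand}
Y_\tau\le N_\tau:=n^{\lambda(\tau)+(|B|+|Z|+1/2)\eta}\qquad\text{for all }\tau\in\cT.
\end{equation}

Expose the $r$-sets $e$ in increasing order of their \emph{level} $|e\setminus R|$. The candidates for types with $|B|=j$ are determined by the levels below $j$. Given these levels, $\pr(S)$ for $|S|=j$ depends only on the $r$-sets with $e\setminus R=S$, so these variables are conditionally independent. A candidate has all its top edges with conditional probability $p^b$. Hence, if \eqref{eq:cand} holds for the types with $|B|=j$, the conditional expectation of $\prod_{|S|=j}n^{\pr(S)}$ is at most
\[
\exp\Bigl(\sum_{\tau\in\cT}N_\tau p^{b}n^{\kappa_\eta(\tau)}\Bigr)=\exp\bigl(n^{\beta-\eta/2+o(1)}\bigr)=e^{o(M)}.
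\]
Applying this for $j=r,\dots,1$ shows that the expectation of $n^{\sum_S\pr(S)}$ on the event \eqref{eq:cand} is $e^{o(M)}$. Markov's inequality completes the proof.
\end{proof}

\section{Order of the rate}\label{sec:order}

In this section $(\alpha,\sigma)$ is not resonant. We show that only $O(M)$ edges of a seed matter, and deduce that $\Lambda=\Theta(M)$.

\subsection{A random surplus copy}
Let $Q$ be a seed. For an injection $\phi\colon V\to[n]$ put $F_\phi=\{e\in E:\phi(e)\in Q\}$. Let $\pi$ be the probability measure on injections with $F_\phi\ne\emptyset$ for which $\pi(\phi)$ is proportional to $p^{|E|-|F_\phi|}$. The normalizing sum is at least $\EE_QX-\mu$, so
\begin{equation}\label{eq:pi}
\pi(\phi)\le\frac{1+o(1)}{\delta n^vp^{|F_\phi|}}.
\end{equation}
For $S\subseteq[n]$ and $A\subseteq V$ define
\[
g(S)=-\log\pi\{\phi:S\subseteq\phi(V)\},\qquad g_\phi(A)=g(\phi(A)).
\]
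The function $g$ is monotone, $g(\emptyset)=0$, and
\begin{equation}\label{eq:kraft}
\sum_Se^{-g(S)}=2^v,\qquad\text{so that}\qquad\#\{S:g(S)\le t\}\le2^ve^t .
\end{equation}
Also, for any family $\cF$ of sets and any $A\subseteq V$,
\begin{equation}\label{eq:family}
\pi\{\phi(A)\in\cF\text{ and }g_\phi(A)>\log|\cF|+K\}\le e^{-K}.
\end{equation}
A set function $f$ is \emph{$K$-submodular} if $f(A\cup A')+f(A\cap A')\le f(A)+f(A')+K$ for all $A,A'$.

\begin{lemma}\label{lem:regular}
For $K\ge1$ and large $n$, with $\pi$-probability $1-O(e^{-K/3})$ the map $\phi$ is \emph{$K$-regular}, meaning that $g_\phi$ is $K$-submodular, $g_\phi(u)\le\log n+K$ for all $u\in V$, and $g_\phi(V)\ge\log(\delta n^vp^{|F_\phi|})-K$.
\end{lemma}

\begin{proof}
Put $h_\phi(A)=-\log\pi\{\phi':\phi'|_A=\phi|_A\}$, which is at least $g_\phi(A)$. Summing over the possible restrictions gives
\[
\EE_\pi e^{h_\phi(A)-g_\phi(A)}\le v!\,2^v,\qquad
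\EE_\pi e^{h_\phi(A\cup A')+h_\phi(A\cap A')-h_\phi(A)-h_\phi(A')}\le1 .
\]
By Markov's inequality, all these exponents are at most $K/3$ with probability $1-O(e^{-K/3})$. This gives $K$-submodularity and, by \eqref{eq:pi}, the bound on $g_\phi(V)$. The bound on $g_\phi(u)$ follows from \eqref{eq:family}.
\end{proof}

The next lemma uses the greedy vectors of Edmonds \cite{Edmonds}.

\begin{lemma}\label{lem:greedy}
Let $f$ be a monotone $K$-submodular function on the subsets of a $k$-element set $U$, with $f(\emptyset)=0$. Put $I(A)=f(A)+f(U\setminus A)-f(U)$. Then $I\ge-K$, and for all $A,A'\subseteq U$,
\begin{gather}
I(A\cap A')\le I(A)+I(A')+3K,\label{eq:algebra}\\
-K\le f(A\cap A')+f(A\setminus A')-f(A)\le I(A')+2K.\label{eq:split}
\end{gather}
Moreover there is a vector $z$ with $z_u\ge f(u)/k!$ and $z(U)=f(U)$ such that
\begin{equation}\label{eq:greedy}
z(A)\le f(A)-I(A)/k!+kK\qquad\text{for all }A\subseteq U.
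\end{equation}
\end{lemma}

\begin{proof}
The bound $I\ge-K$ and the left side of \eqref{eq:split} are immediate. Since $I$ is $2K$-submodular, \eqref{eq:algebra} follows. For the right side of \eqref{eq:split}, add the submodular inequalities for the pairs $(A,A')$ and $(A\cup A',U\setminus A')$.

Given an ordering of $U$, assign to $u$ the increase of $f$ when $u$ is added to the set of its predecessors. These numbers are nonnegative and sum to $f(U)$. Their sum over $A$ is at most $f(A)+kK$, and it equals $f(A)-I(A)$ if the elements of $A$ come last. Let $z$ be the average over all orderings.
\end{proof}

\subsection{Profiles}
A \emph{profile} is a pair $(F,h)$, where $\emptyset\ne F\subseteq E$ and $h$ is a monotone submodular function on the subsets of $V$, with
\[
h(\emptyset)=0,\qquad h(u)\le1\ \ (u\in V),\qquad h(e)\le\beta\ \ (e\in F),\qquad h(V)\ge v-\alpha|F|+\sigma .
\]
The set of profiles is compact. The following lemma is where non-resonance enters.

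\begin{lemma}\label{lem:profile}
Let $(F,h)$ be a profile, let $Z=\{u:h(u)=0\}$, and let $e\in F$ have $h(e)=\beta$. There is a type $\tau$ with $\kappa(\tau)>0$, on this set $Z$ and a set $B$ with $e\setminus Z\subseteq B\subseteq V\setminus Z$, whose edges belong to $F$ and which has $\gamma_A=h(A)<\beta$ for all $A\in\Gamma$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:greedy} to $h$ with $K=0$. The sets with $I(A)=0$ form a Boolean algebra, and we call its minimal nonempty members \emph{blocks}. By \eqref{eq:split}, $h(A)$ is the sum of $h(A\cap B)$ over the blocks $B$. Each vertex of $Z$ is a block. The labeling $(F,z)$ is feasible, hence optimal, and $z(B)=h(B)$ for each block.

Every block $B$ with $|B|\ge2$ lies in an edge of $F$. Otherwise, for $u\in B$, inequality \eqref{eq:greedy} gives $z_u<1$ and $z(f)<\beta$ for all $f\in F$ containing $u$. Increasing $z_u$ would then contradict \eqref{eq:LP}.

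Suppose first that $e\setminus Z$ meets two blocks. Then $B=e\setminus Z$ has a partition into $A,A'$ with $h(A),h(A')>0$ and $h(A)+h(A')=\beta$. Take the single edge $e$ and $\Gamma=\{A,A'\}$. Then $\lambda(\tau)\le\beta$, so $\kappa(\tau)\ge\alpha$.

Otherwise $e\setminus Z$ lies in one block $B$, which in turn lies in some $e'\in F$. As $h(e')\le\beta\le h(B)$, we have $h(B)=\beta$ and $e'\setminus Z=B$. Let $\tau$ have all edges of $F$ that meet $B$ and lie in $B\cup Z$, and let $\Gamma$ consist of the nonempty $A\subseteq B$ with $h(A)<\beta$. Suppose that $\kappa(\tau)\le0$, and let $y$ attain \eqref{eq:lambda}. Then $y(B)\ge\beta+\alpha b$, so the set $J$ of edges $f$ of $\tau$ with $y(f\cap B)>\beta$ includes the top edges.

Let $x$ equal $y$ on $B$ and $z$ elsewhere. We claim that $(F\setminus J,x)$ is feasible. Only edges $f\in F$ that meet both $B$ and $V\setminus(B\cup Z)$ need checking. For these, $h(f\cap B)=h(f)-h(f\setminus B)<\beta$, so $f\cap B\in\Gamma$ and $x(f)\le h(f\cap B)+h(f\setminus B)\le\beta$. The gain of this labeling is
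\[
\sigma-\beta+y(B)-\alpha|J|=\sigma-\kappa(\tau).
\]
By \eqref{eq:LP}, $\kappa(\tau)=0$ and the labeling is optimal. But $e'\in J$, every $f\in J$ has $x(f\setminus e')=0$, and $x(e')-\alpha|J|=\beta$. So $(\alpha,\sigma)$ is resonant, a contradiction.
\end{proof}

\begin{prop}\label{prop:few}
There is $C_0=C_0(H,\alpha,\sigma)$ such that for each fixed $w>0$ the following holds with probability at least $1-n^{-(2w-o(1))M}$. Every seed $Q\subseteq G$ has a subgraph $Q'$ with $|Q'|\le C_0wM$ and $\pi\{\phi(F_\phi)\subseteq Q'\}=1-o(1)$.
\end{prop}

\begin{proof}
For each profile $(F,h)$, let $\cT$ be a list of types supplied by Lemma~\ref{lem:profile}, one for each $e\in F$ with $h(e)=\beta$. Choose $0<\eta<\min\{\alpha/(2r),\beta\}$ such that $\kappa_\eta>0$ on $\cT$, every positive $h(u)$ exceeds $2\eta$, and every $h(A)$ less than $\beta$ is less than $\beta-2\eta$. Say that $(F,h')$ is \emph{near} $(F,h)$ if $\max_A|h'(A)-h(A)|<\eta$. Finitely many of these neighborhoods cover all profiles. Fix them, independently of $w$.

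Apply Lemma~\ref{lem:regular}, and \eqref{eq:family} with $\cF=Q$, taking $K=\log\log n$. With $\pi$-probability $1-o(1)$, the pair $(F_\phi,g_\phi/\log n)$ satisfies the inequalities defining a profile up to $o(1)$. By compactness, for large $n$ it is then near one of the chosen profiles. So it suffices to bound, for one chosen $(F,h)$, the number of edges $\phi(e)$ with $e\in F$ that come from maps near it.

Put $R=\{i:g(i)\le\eta\log n\}$, $\cS=\{S:|S|\le r,\ g(S)\le(\beta-\eta)\log n\}$ and $\hat g=\lfloor g\rfloor$. By \eqref{eq:kraft} we have $|R|+|\cS|=o(M)$, and this is an $(\eta,w/(r+2))$-skeleton for large $n$. If $h(e)<\beta$, then $\phi(e)\in\cS$. If $h(e)=\beta$, then $\phi(e)\setminus R\subseteq\phi(B)$, and $\phi(B)$ matches the type attached to $e$. Lemma~\ref{lem:price}, with threshold $3wM$, bounds the number of matching sets by $C'wM$, where $C'\ge2$ does not depend on $w$. Lemma~\ref{lem:overroots} then bounds the number of edges by $CC'wM$. The exceptional events do not depend on $Q$ and have the required probability.
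\end{proof}

\begin{corollary}\label{cor:order}
At a non-resonant pair, $\Lambda=\Theta(M)$.
\end{corollary}

\begin{proof}
The upper bound is in Lemma~\ref{lem:boost}. Suppose that $\Lambda\le wM$ along a subsequence, where $L=\log(1/(r!C_0w))>0$. By \eqref{eq:seed} and Proposition~\ref{prop:few}, some seed has a subgraph $Q'$ as above. By \eqref{eq:pi}, for some $F\ne\emptyset$ at least $2^{-|E|-1}\delta n^vp^{|F|}$ maps send $F$ into $Q'$. Lemma~\ref{lem:entropy} gives $y\in[0,\log n]^V$ with $y(V)\ge\log(\delta n^vp^{|F|})-|E|-1$ and $y(e)\le\log M-L$ for $e\in F$. Since $\beta<r$, some coordinate is at most $(1-\Omega(1))\log n$. Increase it by $L$ and apply \eqref{eq:LPn} with $K=0$. This gives $L\le|E|+1$, which bounds $w$ from below.
\end{proof}

\section{The leading constant}\label{sec:solution}

\subsection{Extracting a template}

\begin{prop}\label{prop:extract}
Let $(\alpha,\sigma)$ be non-resonant, and suppose that $\Lambda\le wM$ for a constant $w>0$. For every $\eps>0$ there is, along a subsequence, a tame $T$ with
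\[
P(T,a)\ge(1-\eps)d,\qquad n^\beta\cost(T)\le(w+\eps)M,\qquad n^\beta m_B=O(M)\text{ for every cell }B.
\]
\end{prop}

\begin{proof}
We may assume that $\eps$ is small, and it suffices to obtain the conclusion with $\eps$ multiplied by a constant depending only on $H$.

\medskip\noindent\emph{Step 1: choosing a seed.}
For a positive integer $j$, let $\cT_j$ be the finite list of all types, up to isomorphism, with $|Z|\le j$ and all $\gamma_A\in\frac1j\mathbb Z\cap[0,r]$. By Lemma~\ref{lem:price}, except with probability $o(n^{-wM})$,
\begin{equation}\label{eq:budget}
\sum_S\pr(S)\le\Bigl(w+\frac{r+3}j\Bigr)M\qquad\text{for the list $\cT_j$ and all $(1/j,1/j)$-skeletons.}
\end{equation}
The upper tail event has probability at least $n^{-wM}$. So, by \eqref{eq:seed}, Proposition~\ref{prop:few} and diagonalization, we can fix hypergraphs $Q'\subseteq Q\subseteq G$ for each large $n$, where $Q$ is a seed, $Q'$ is as in Proposition~\ref{prop:few}, and \eqref{eq:budget} holds for each fixed $j$ once $n$ is large. Define $\pi$ and $g$ from $Q$.

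\medskip\noindent\emph{Step 2: thresholds and blocks.}
Under $\pi$, consider the random variables
\begin{equation}\label{eq:stats}
g_\phi(u),\qquad\log M-g_\phi(A),\qquad g_\phi(A)+g_\phi(A')-g_\phi(A\cup A'),
\end{equation}
for $u\in V$ and disjoint $A,A'\subseteq V$. Pass to a subsequence on which their laws converge on $[-\infty,\infty]$. For large $K$ the limiting laws give little mass to $[K,\infty)$. Hence there are a constant $K$ and a sequence $\omega\to\infty$ such that, with probability at least $1-\eps/2$, none of these variables lies in $(K,\omega)$. Call $\phi$ \emph{good} if it has this \emph{gap property}, is $K$-regular, and has $g_\phi(e)\le\log M+K$ for all $e\in F_\phi$. By Lemma~\ref{lem:regular} and \eqref{eq:family} with $\cF=Q'$, we may enlarge $K$ so that good maps have probability at least $1-\eps$. In Steps 2--4, implied constants may depend on $K$, but not on the parameters $j,N$ chosen later.

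Let $R=\{i\in[n]:g(i)\le K\}$, so that $|R|=O(1)$. Fix a good $\phi$, write $F=F_\phi$, and apply Lemma~\ref{lem:greedy} to $g_\phi$. By \eqref{eq:algebra} and the gap property, the sets with $I(A)\le K$ form a Boolean algebra. Call its minimal nonempty members the \emph{blocks} of $\phi$. Each vertex of $\phi^{-1}(R)$ is a block. The following properties hold.
\begin{enumerate}
\item[(i)] For every $A\subseteq V$ we have $g_\phi(A)=\sum_Bg_\phi(A\cap B)+O(1)$, the sum being over blocks.
\item[(ii)] Let $A$ be a union of blocks and $A'\subseteq A$. Then $g_\phi(A')+g_\phi(A\setminus A')-g_\phi(A)$ is at most $K$ if $A'$ is a union of blocks, and at least $\omega$ otherwise.
\item[(iii)] The set $V(F)$ is a union of blocks, each contained in an edge of $F$.
\item[(iv)] We have $g_\phi(V(F))=\log L_F+O(1)$, where $L_F=\delta n^{v(F)}p^{|F|}$.
\end{enumerate}
Indeed, (i) follows from \eqref{eq:split}. By (i), the quantity in (ii) is $I(A')+O(1)$, and the gap property gives (ii).

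The vector $z$ of Lemma~\ref{lem:greedy} satisfies the hypotheses of \eqref{eq:LPn} with a bounded error, and $z(V)\ge\log(\delta n^vp^{|F|})-K$. Suppose that a block with at least two vertices lies in no edge of $F$, and let $u$ belong to it. Then $\{u\}$ and all edges of $F$ containing $u$ have $I\ge\omega$. By \eqref{eq:greedy} we can increase $z_u$ by $\omega/v!$ and still apply \eqref{eq:LPn} with a bounded error, which is a contradiction. This proves (iii).

By (iii) and \eqref{eq:greedy}, $z(V(F))=g_\phi(V(F))+O(1)$. Replacing the coordinates outside $V(F)$ by $\log n$ and applying \eqref{eq:LPn} gives the upper bound in (iv). The lower bound follows from $K$-regularity.

\medskip
An \emph{atom} is a set $S=\phi(B)$ disjoint from $R$, where $\phi$ is good and $B\subseteq V(F_\phi)$ is a block. Different atoms may overlap. Every atom has $|S|\le r$ and $g(S)\le\log M+K$, and its vertices have $g(i)\ge\omega$. Call a set $A\subseteq[n]$ \emph{cheap} if $g(A)\le\log M-\omega$, and \emph{expensive} otherwise. By (i) and the gap property:
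\begin{enumerate}
\item[(v)] If $e\in F_\phi$ meets at least two blocks outside $\phi^{-1}(R)$, and $B$ is one of them, then $\phi(e\cap B)$ and $\phi(e\setminus B)$ are cheap.
\end{enumerate}

Let $\cC_F$ be the set of restrictions to $V(F)$ of good maps with $F_\phi=F$. For each $\chi\in\cC_F$ fix such an extension. Its blocks partition $\chi(V(F))\setminus R$ into the \emph{atoms of $\chi$}. There is at least one, by (iv) and admissibility. By \eqref{eq:pi},
\begin{equation}\label{eq:count}
\sum_{F\ne\emptyset}|\cC_F|/L_F\ge1-2\eps .
\end{equation}

\medskip\noindent\emph{Step 3: pricing the atoms.}
Let $\cD$ be the set of edges $\phi(e)$, with $\phi$ good and $e\in F_\phi$, for which $e\setminus\phi^{-1}(R)$ is a union of at least two blocks. For $D\in\cD$, property (ii) describes the resulting partition of $D\setminus R$ into atoms in terms of $g$ alone. So this partition does not depend on $\phi$, and $D\setminus R$ is not itself an atom. By \eqref{eq:kraft}, there are $O(M)$ atoms and $O(M)$ edges in $\cD$.

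Take $j\ge2^ve^K\ge|R|$ and put $\eta=1/j$. The set $R$, the cheap sets of size at most $r$, and $\hat g=\lfloor g\rfloor$ form an $(\eta,\eta)$-skeleton for large $n$, since there are $o(M)$ cheap sets. For cheap $A$ put $\gamma_A=\eta\lfloor g(A)/(\eta\log n)\rfloor$.

For an expensive atom $S$, let $\tau(S)$ have $B=S$ and $Z=R$. Its edges are the edges of $Q$ that meet $S$ and lie in $S\cup R$, and $\Gamma$ consists of the nonempty cheap subsets of $S$. There is a top edge by (iii) and (v). Clearly $S$ matches $\tau(S)$.

For a set $S=D\setminus R$ with $D\in\cD$, use instead the type whose edges are the $b$ members $D'$ of $\cD$ with $D'\setminus R=S$. Take $\Gamma=\{A,S\setminus A\}$, where $A$ is one of the atoms of $D$. Both sets are cheap by (v). By (i), $\gamma_A+\gamma_{S\setminus A}\le\beta+o(1)$. This sum is a multiple of $\eta$, so it is at most $\beta$ for large $n$. Thus $S$ matches a type of price at least $\alpha b$.

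All these types have $\kappa-\kappa_\eta=O(\eta)$, and only $O(M)$ sets are involved. Fixing $j$ large enough, we obtain from \eqref{eq:budget} that
\begin{equation}\label{eq:total}
\alpha|\cD|+\sum_{S\text{ expensive atom}}\kappa(\tau(S))_+\le(w+\eps)M .
\end{equation}

\medskip\noindent\emph{Step 4: sampling.}
Let $N$ be a large constant and put $W_S=e^{g(S)}/N$, which exceeds $1$ for large $n$. Keep each atom $S$ independently with probability $1/W_S$. By \eqref{eq:kraft}, with probability at least $1/2$ at most $2^{v+1}N$ atoms are kept.

Consider a collection of items, each with a nonnegative value $O(1)$ and a nonempty set of at most $v$ atoms. Suppose that $O(1)$ items have any given set of atoms, and that $\prod_Se^{g(S)}=O(L)$ for each item, the product being over its atoms. Estimate the total value by summing the value times $\prod_SW_S$ over the items whose atoms are all kept. This estimator is unbiased, and we claim that its variance is $O(L^2/N)$.

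Indeed, each item satisfies $1=O(L\prod_Se^{-g(S)})$. So by \eqref{eq:kraft}, the number of items whose atoms include a given set $\mathcal J$ is $O(L\prod_{S\in\mathcal J}e^{-g(S)})$. In particular there are $O(L)$ items. Two items with no common atom contribute independently, and two items whose common atoms form a nonempty set $\mathcal J$ have covariance $O(\prod_{S\in\mathcal J}W_S)$. Summing over the first item, then $\mathcal J$, then the second item proves the claim.

We apply this to the following collections:
\begin{itemize}
\item each $\cC_F$, with value $1$ and $L=L_F$, using (i) and (iv);
\item the edges of $\cD$ and the expensive atoms, with their values in \eqref{eq:total} and $L=M$;
\item the one-vertex atoms, with value $1$ and $L=n$.
\end{itemize}
By Chebyshev's inequality, we can fix $N$ and, for each large $n$, a sample of at most $2^{v+1}N$ atoms such that each estimate is within $2^{-|E|}\eps L$ of the true total.

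\medskip\noindent\emph{Step 5: the template.}
Let $V(T)$ be the disjoint union of $R$ and one copy of each kept atom. If all atoms of $\chi\in\cC_F$ are kept, then $\chi$ lifts to an injection $\tilde\chi\colon V(F)\to V(T)$, and different $\chi$ have different lifts. The edges of $T$ are all the sets $\tilde\chi(e)$ with $e\in F$, together with the edges of $\tau(S)$ on the copy of each kept expensive atom $S$. Pass to a subsequence on which $T$, its partition into $R$ and atoms, and these types do not depend on $n$. We assign a size $s_i$ to each vertex, write $s(A)=\prod_{i\in A}s_i$, and put $s_i=1$ on $R$.

The cells will be the kept expensive atoms with $\lambda(\tau(S))>\beta$. For such an atom let $y$ attain \eqref{eq:lambda}, and put
\[
x_i=(1-\theta)y_i,\qquad s_i=n^{x_i},\qquad m_S=W_Sn^{-\beta},
\]
for a small constant $\theta>0$. Its inner edges will be the edges $f$ of $\tau(S)$ with $y(f\cap S)>\beta$, which include the top edges. Let $J$ be a nonempty set of lower edges among these. Multiplying $y$ by $\beta/r$ on $V(J)\cap S$ cannot improve \eqref{eq:lambda}, so $y(V(J)\cap S)>\alpha|J|$. Thus, for small $\theta$, the inner edges have label sums above $\beta$, condition (T3) holds, and
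\begin{equation}\label{eq:cellprice}
\kappa_S\le\kappa(\tau(S))_++\theta r .
\end{equation}
For every nonempty cheap $A\subseteq S$ we have $s(A)\le e^{(1-\theta)g(A)}=o(e^{g(A)})$.

For any other kept atom $S$, apply Lemma~\ref{lem:greedy} to $g$ on the subsets of $S$, and put $s_i=\lfloor e^{z_i}N^{-1/|S|}\rfloor$. Then $s_i\to\infty$ and $s(S)\sim W_S$. By (ii) and \eqref{eq:greedy}, $s(A)=o(e^{g(A)})$ for every nonempty proper subset $A$ of $S$.

We now bound $s(e)$ for each of the boundedly many edges $e$ of $T$ that are not inner.
\begin{itemize}
\item If $e\subseteq R$, or if $e$ meets just one atom and that atom is a cell, then $s(e)\le n^{(1-\theta)\beta}=o(M)$.
\item Suppose that $e$ meets just one atom $S$, which is not a cell. Then $s(e)=o(M)$, unless $S$ is expensive and $e$ is one of the $b$ top edges of $\tau(S)$. In that case $s(e)\sim W_S$, and $\alpha b\le\kappa(\tau(S))$ because $\lambda(\tau(S))\le\beta$.
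\item Suppose that $e$ meets at least two atoms. Its parts in these atoms are cheap by (v), and their values of $g$ sum to at most $\log M+O(1)$ by (i). If some part is a proper subset of its atom, then $s(e)=o(M)$. Otherwise $e$ comes from an edge $D\in\cD$ whose atoms are all kept, and $s(e)\sim\prod_SW_S$ over those atoms. Each $D$ gives at most one edge of this last kind, since its partition into atoms is unique.
\end{itemize}
By \eqref{eq:total}, \eqref{eq:cellprice} and the choice of the sample, for small $\theta$ and large $n$,
\begin{equation}\label{eq:finalcost}
\alpha\sum_{e\text{ not inner}}s(e)+\sum_{S\text{ cell}}\kappa_SW_S\le(w+3\eps)M .
\end{equation}

Pass to a subsequence on which all the limits $x_i=\lim\log_ns_i$ exist, and put $c_i=s_in^{-x_i}$. The labels lie in $[0,1]$, the vertices of $R$ are roots, and vertices of label $0$ have integer weights. By \eqref{eq:finalcost}, the edges that are not inner have $x(e)\le\beta$, so (T2) holds, and $n^\beta\cost(T)\le(w+3\eps)M$. The gap property gives $W_S=\Theta(M)$ for expensive atoms. Hence all weights are $n^{o(1)}$ and $n^\beta m_S=O(M)$.

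The image $A$ of a lift $\tilde\chi$, with $\chi\in\cC_F$, is a union of cells and solid vertices. By (i) and (iv),
\[
n^{\dim A}\wt A\sim\prod_SW_S=\Theta(L_F),\qquad\text{while}\qquad L_F=d\,a^{|F|}n^{v(F)-\alpha|F|+\sigma}.
\]
So $\tilde\chi$ is leading, and it contributes $(1+o(1))\,d\prod_SW_S/L_F$ to $P(T,a)$. By \eqref{eq:count} and the choice of the sample, $P(T,a)\ge(1-4\eps)d$.

It remains to arrange that $c_*>0$. The kept one-vertex atoms have $\sum W_S\le(1+\eps)n$, and vertices of larger atoms have $s_i=o(n)$. So the weights of label $1$ sum to at most $1+\eps+o(1)$. Multiply them by $1-2\eps$. This makes $c_*\ge\eps$, does not increase the cost, and multiplies $P$ by at least $(1-2\eps)^v$.
\end{proof}

\begin{corollary}\label{cor:extract}
Let $(\alpha,\sigma)$ be non-resonant and $\eps>0$. Along a subsequence there are a tame $T$ and a constant $\eps'\in(0,1)$ with
\[
P(T,a)\ge(1+\eps')d,\qquad n^\beta\cost(T)\le(1+\eps)\Lambda,\qquad n^\beta m_B=O(\Lambda)\text{ for every cell }B.
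\]
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:order} we may assume that $\Lambda/M\to w\in(0,\infty)$. Lemma~\ref{lem:boost}(b) gives $T'$ with $n^\beta\cost(T')\le\eps wM/4$ and $P(T',a)\ge2\eps'd$, for some $\eps'\in(0,1)$. Apply Proposition~\ref{prop:extract} with the constant $(1+\eps/4)w$ and accuracy $\min\{\eps',\eps w/4\}$, and add $T'$ to the result by Lemma~\ref{lem:boost}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Suppose first that $a$ and $d$ are constant, so that $M=\Theta(n^\beta)$. Take a fixed template that nearly attains \eqref{eq:rho}, add a template from Lemma~\ref{lem:boost}(b), and apply Proposition~\ref{prop:plant}. This can be done within any subsequence, so
\begin{equation}\label{eq:constant}
\limsup_{n\to\infty}n^{-\beta}\Lambda(n,an^{-\alpha},dn^\sigma)\le\rho(a,d).
\end{equation}
This does not use non-resonance. Together with Proposition~\ref{prop:res}, it proves part (b) and the last sentence of the theorem.

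From now on $(\alpha,\sigma)$ is not resonant. We have $\rho<\infty$ by Lemma~\ref{lem:boost}, and $\rho>0$ by \eqref{eq:constant} and Corollary~\ref{cor:order}. Let $a=a_n$ and $d=d_n$ be arbitrary sequences of order $n^{o(1)}$. Corollary~\ref{cor:extract}, which applies within every subsequence, gives $n^\beta\rho(a_n,d_n)\le(1+o(1))\Lambda$.

For the reverse inequality we need nearly optimal templates that are tame. By \eqref{eq:constant} we can choose an increasing sequence $n'=n'(n)\ge n$ such that
\[
u_n:=(n')^{-\beta}\Lambda\bigl(n',a_n(n')^{-\alpha},d_n(n')^\sigma\bigr)\le(1+o(1))\rho(a_n,d_n).
\]
Our standing assumptions hold along the sequence $n'$. By Corollary~\ref{cor:order} and \eqref{eq:M},
\[
|\log u_n|=O(1+|\log a_n|+|\log d_n|)=o(\log n).
\]
Apply Corollary~\ref{cor:extract} along $n'$. On a subsequence, it gives templates that differ only in their weights, with $P(T,a_n)\ge(1+\eps')d_n$, $\cost(T)\le(1+\eps)u_n$ and $m_B=O(u_n)$. Their weights are $(n')^{o(1)}$, and we replace them by weights that are $n^{o(1)}$.

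Pass to a subsequence on which each weight of label $0$ is constant or tends to infinity. Multiply the weights of label $1$ by $1-(\log n)^{-1/2}$, which changes $P$ by a factor $1-o(1)$. Now impose the following conditions on new weights, where ``old'' refers to the present value of the same quantity.
\begin{itemize}
\item Each term of $P$ whose old value is at least $d_n/\log n$ is at least $\min\{\text{old},2d_n\}$.
\item Each $m_B$, and each product $\prod_{i\in e}c_i$ in the cost, is at most $\max\{\text{old},u_n/\log n\}$.
\item Each weight of label $1$ is at most $\max\{\text{old},1/\log n\}$.
\item The weights of cell vertices and the constant weights of label $0$ are unchanged. Every other weight of label $0$ is at least $\min\{\text{old},\log n\}$.
\end{itemize}
In the logarithms of the weights, this is a system of linear inequalities. Its coefficient matrix has boundedly many possibilities, its right sides are $o(\log n)$, and the old weights satisfy it. A minimal face of its solution set is the affine space defined by turning some of the inequalities into equations. So, by Cramer's rule, there is a solution with all coordinates $o(\log n)$.

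Round the unbounded weights of label $0$ in this solution to integers. We obtain a tame sequence with $P\ge(1+\eps'/2)d_n$, with cost at most $(1+\eps+o(1))u_n$, and with $m_B=O(u_n)$. Proposition~\ref{prop:plant} now gives
\[
\Lambda(n,p,\delta)\le(1+\eps+o(1))\,n^\beta\rho(a_n,d_n)
\]
along our subsequence. Since $\eps$ is arbitrary and the argument applies within any subsequence, part (a) follows. \qed

\subsection{Remarks on the remaining cases}
At a resonant pair some clusters have price zero on the scale $\log n$. The proof of Proposition~\ref{prop:res}(a) exploits this by planting more of them and shrinking the mixed hubs. Similar trade-offs appear for graphs near the appearance threshold in \cite{SW,CHMS}, and Example~\ref{ex:res} shows that they can persist over a polynomial range of densities. To find the rate there, one would need a version of Lemma~\ref{lem:price} with a much smaller error per cluster than $\eta\log n$. It would also be interesting to know for which $H$ the infimum in \eqref{eq:rho} reduces to a finite-dimensional problem.

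\begin{thebibliography}{99}

\bibitem{AS} M. Akhmejanova and M. \v{S}ileikis, \emph{On the upper tail of star counts in random graphs}, preprint, 2025.

\bibitem{BB} A. Basak and R. Basu, \emph{Upper tail large deviations of regular subgraph counts in Erd\H{o}s--R\'enyi graphs in the full localized regime}, Comm. Pure Appl. Math. \textbf{76} (2023).

\bibitem{BK} A. Basak and S. Karmakar, \emph{Upper tail bounds for irregular graphs}, preprint, 2025.

\bibitem{BGLZ} B. B. Bhattacharya, S. Ganguly, E. Lubetzky and Y. Zhao, \emph{Upper tails and independence polynomials in random graphs}, Adv. Math. \textbf{319} (2017).

\bibitem{CD} S. Chatterjee and A. Dembo, \emph{Nonlinear large deviations}, Adv. Math. \textbf{299} (2016).

\bibitem{CV} S. Chatterjee and S. R. S. Varadhan, \emph{The large deviation principle for the Erd\H{o}s--R\'enyi random graph}, European J. Combin. \textbf{32} (2011).

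\bibitem{CHMS} A. Cohen Antonir, M. Harel, F. Mousset and W. Samotij, \emph{Upper tails for irregular graphs beyond the mean-field regime}, arXiv:2606.14564.

\bibitem{CDP} N. A. Cook, A. Dembo and H. T. Pham, \emph{Regularity method and large deviation principles for the Erd\H{o}s--R\'enyi hypergraph}, Duke Math. J. \textbf{173} (2024).

\bibitem{CN} N. A. Cook and N. Nguyen, \emph{Upper tails for homomorphism counts in sparse random hypergraphs}, arXiv:2509.26569.

\bibitem{DPR} A. Dudek, J. Polcyn and A. Ruci\'nski, \emph{Subhypergraph counts in extremal and random hypergraphs and the fractional $q$-independence}, J. Comb. Optim. \textbf{19} (2010).

\bibitem{Edmonds} J. Edmonds, \emph{Submodular functions, matroids, and certain polyhedra}, in Combinatorial Structures and their Applications, Gordon and Breach, 1970.

\bibitem{FK} E. Friedgut and J. Kahn, \emph{On the number of copies of one hypergraph in another}, Israel J. Math. \textbf{105} (1998).

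\bibitem{HMS} M. Harel, F. Mousset and W. Samotij, \emph{Upper tails via high moments and entropic stability}, Duke Math. J. \textbf{171} (2022).

\bibitem{JOR} S. Janson, K. Oleszkiewicz and A. Ruci\'nski, \emph{Upper tails for subgraph counts in random graphs}, Israel J. Math. \textbf{142} (2004).

\bibitem{KSWZ} P. Kuang, S. Sun, Y. Wang and J. Zeng, \emph{Subhypergraph counts and proofs of two conjectures of Alon}, arXiv:2606.18321.

\bibitem{LiuZhao} Y. P. Liu and Y. Zhao, \emph{On the upper tail problem for random hypergraphs}, Random Structures Algorithms \textbf{58} (2021); arXiv:1910.02916.

\bibitem{LZ} E. Lubetzky and Y. Zhao, \emph{On the variational problem for upper tails in sparse random graphs}, Random Structures Algorithms \textbf{50} (2017).

\bibitem{SW} M. \v{S}ileikis and L. Warnke, \emph{A counterexample to the DeMarco--Kahn upper tail conjecture}, Random Structures Algorithms \textbf{55} (2019).

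\end{thebibliography}

\end{document}
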